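# Minimax bounds for heterogeneous additive partially linear models under covariate imbalance between latent subgroups

Claude

*Autonomous unpublished manuscript*

## Highlights

- Latent subgroups may differ in the conditional means of the linear covariates.
- For standard normal errors and bounded, nondegenerate designs, the minimax rate for the homogeneous coefficients is found at every level of imbalance.
- The additive components need only Hölder smoothness above 1/2, and they may cross or coincide.
- For two subgroups, an unknown error law can make the rate strictly slower.

## Abstract

A heterogeneous additive partially linear model has a common linear coefficient and one additive function for each of at most $K$ latent subgroups. We ask how well the common coefficient can be estimated when each subgroup's conditional mean of the linear covariates lies within a known distance $\eta$ of a common additive function. For standard normal errors, bounded and nondegenerate covariates, and additive functions of Hölder smoothness above $1/2$, the minimax risk is of exact order
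$$n^{-1/2}+\eta^{(2K-2)/(2K-1)}\,n^{-1/(4K-2)},$$
uniformly in $0\le\eta\le1$. Uniform $\sqrt n$-consistency is therefore possible if and only if $\eta=O(n^{-1/2})$. The rate does not depend on the smoothness or on the fixed number of additive components, and it requires no separation of the subgroups. The upper bound holds for any errors with $2K-1$ known moments and a bounded moment of order $4K-2$. The estimator chooses its estimating functions sequentially, and estimates neither the labels nor the additive functions. A second lower bound shows that knowledge of the error moments cannot be dropped in general.

*Keywords:* Subgroup; Additive model; Covariate imbalance; Minimax rate; Approachability

## 1. Introduction

This paper concerns the precision with which a common effect can be estimated in a population made of unobserved subgroups. In medicine and marketing, subgroups that respond differently often differ in their covariates as well. Membership then acts as a hidden confounder, even for effects that all subgroups share.

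Shen and He (2015) described membership by a logistic model. Ma and Huang (2017) left the partition unspecified and estimated it by concave fusion. Liu and Lin (2019) carried the fusion approach over to the model
$$y_i=x_i^T\beta+f_{L_i}(z_i)+\epsilon_i,\qquad f_k(z)=\sum_{j=1}^p f_{kj}(z_j),\qquad i=1,\dots,n. \tag{1.1}$$
Here $x_i\in R^q$, $z_i\in[0,1]^p$, the labels $L_i\in\{1,\dots,K\}$ are unobserved, and intercepts are absorbed in the $f_{kj}$. Their Corollary 1 states that $\beta$ is estimated $\sqrt n$-consistently, as if the labels were known.

Liu and Lin do not model the relation between the partition and the covariates. If there is none, the heterogeneity can be moved into the error term, and the rate $n^{-1/2}$ is the familiar one for partially linear models (Robinson, 1988; Li, 2000). However, their Condition (C4) attaches a subgroup index to the projection of $x$ on $z$, and the subgroups in their application differ sharply in their covariates. We therefore allow
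$$\|E(x_i\mid z_i,L_i)-\Gamma(z_i)\|\le\eta \tag{1.2}$$
for an unknown additive function $\Gamma$. The bound $\eta$ is a sensitivity parameter in the spirit of Rosenbaum (1987). With $\|x_i\|\le1$, the case $\eta=0$ is exact balance, and at $\eta=1$ the condition is void.

The closest rates in the literature concern mixtures without covariates. Heinrich and Kahn (2018) and Wu and Yang (2020) obtained $n^{-1/(4K-2)}$ for a mixing distribution with $K$ atoms. For mixtures of nonparametric regressions, Kitamura and Laage (2018) proved identification results, some of which allow weights that depend on the covariates. Aragam and Yang (2023) proved uniform consistency with constant weights and a point of separation. Discrete confounders have been studied with auxiliary variables such as proxies (Saha et al., 2026) and by sensitivity analysis (Jun and Zincenko, 2026). We know of no published minimax rate for $\beta$ under (1.1) and (1.2).

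The main difficulty is the upper bound. The functions $f_k$ may cross or merge, and the membership probabilities may be arbitrarily rough in $z$. A suitable estimating equation thus changes with $z$ in a way that smoothing cannot recover. Adversarial methods for conditional moment restrictions (Dikkala et al., 2020) give $\sqrt n$ inference when the target is strongly identified (Bennett et al., 2023), but our lower bound excludes such a conclusion here.

We show that, for standard normal errors, smoothness above $1/2$ and bounded nondegenerate designs, the minimax rate is
$$\delta_n(\eta)=\max\Big\{n^{-1/2},\ \big(\eta^{2K-2}n^{-1/2}\big)^{1/(2K-1)}\Big\}. \tag{1.3}$$
Ignoring the subgroups can leave a bias of order $\eta$. For $\eta\ge n^{-1/2}$, formula (1.3) says that this error can be reduced by the factor $(n\eta^2)^{-1/(4K-2)}$ and no further. The lower bound uses constant $f_k$, so the nonparametric components cost nothing in rate.

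Several tools are borrowed. Moment matching, unbiased moment polynomials and Gauss quadrature are standard for mixtures (Lindsay, 1989; Wu and Yang, 2020). Our sequential rule is the approachability strategy of Blackwell (1956), with a kernel as in defensive forecasting (Vovk et al., 2005). The passage from tests to an estimator follows Le Cam (1973) and Birgé (1983). The new steps are the estimating functions of Lemma 2 and the use of approachability to remove the additive functions without estimating them. The estimator serves to establish the rate, and we do not claim that it is computationally practical.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 gives two examples. The proofs are in the Appendix.

## 2. Methodology

The numbers $K\ge2$, $p$, $q$, $\kappa\in(1/2,1]$, $M\ge1$ and $c_0\in(0,1]$ in the conditions of Section 3 are fixed and known. The bound $\eta\in[0,1]$ is known and may depend on $n$. In the construction we replace $\eta$ by $\max(\eta,n^{-1/2})$, which does not change (1.3).

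A large constant $A\ge\max(4\sqrt q,8/c_0)$, depending only on $(K,q,c_0)$, is fixed in Appendix A.2. Put $\eta_0=A^{-2}$.

### 2.1. Moment restrictions and scores

Round $x_i$ to a point $\bar x_i$ of a finite subset $\mathcal X$ of the unit ball, with $\|x_i-\bar x_i\|\le c_0/(2n)$. The unobserved variable $t_i=\bar x_i^T\beta+f_{L_i}(z_i)$ lies in $[-T,T]$, where $T=(\sqrt q+p)M$.

For $a\in R^K$ write $P_a(w)=w^K+\sum_{m<K}a_mw^m$. Define $a(z)$ by $P_{a(z)}(w)=\prod_k\{w-f_k(z)\}$, and put $\vartheta(z)=(a(z),\Gamma(z))$.

A law $\mu$ of $(x,t)$ on $\mathcal X\times[-T,T]$ is *compatible* with $b\in R^q$ and $\vartheta=(a,g)\in R^{K+q}$ if, almost surely,
$$P_a(t-x^Tb)=0,\qquad \|E_\mu(x\mid t-x^Tb)-g\|\le2\eta,\qquad \mathrm{Var}_\mu(x\mid t-x^Tb)\succeq c_1I, \tag{2.1}$$
where $c_1=c_0/4$. When $\eta>\eta_0$, only the first requirement is imposed.

For $\eta\le\eta_0$, let $\mathcal M$ be the set of all laws on $\mathcal X\times[-T,T]$. For $\eta>\eta_0$, let it consist of those with
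$$\mu\Big(\min_{l\le K^2}|v^Tx-w_l|>c_0/2\Big)\ge c_0\quad\text{for all unit vectors }v\text{ and all }w_l\in R. \tag{2.2}$$
In both cases $\mathcal M$ is convex and weakly compact.

Let $B\subset[-M,M]^q$ be a closed cube with half-side $r$. Write its points as $b=b_B+ru$ with $u\in[-1,1]^q$. Let $\mathbb W$ be the $L_2$ Sobolev space of order $q$ in the variable $u$. It is a separable Hilbert space that embeds continuously in the continuous functions on $[-1,1]^q$.

A *score* on $B$ is a function
$$F(b,\vartheta;x,t)=\sum_{m=0}^{K+q}\sum_{l=0}^{2K-1}F_{mlx}(u)\,\vartheta_m t^l,\qquad \vartheta_0=1,\quad F_{mlx}\in\mathbb W,$$
with norm $|F|=\max_{m,l,x}\|F_{mlx}\|_{\mathbb W}$. It is *valid* if $\int F(b,\vartheta;\cdot)\,d\mu\le0$ whenever $b\in B$ and $\mu$ is compatible with $(b,\vartheta)$. Valid scores form a convex cone.

The known error moments $\nu_l$ determine the polynomials
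$$H_l(y)=y^l-\sum_{m<l}\binom lm\nu_{l-m}H_m(y),\qquad l\le2K-1,$$
which satisfy $EH_l(t+\epsilon)=t^l$. A hat on a polynomial in $t$ means that each $t^l$ is replaced by $H_l(y)$.

### 2.2. Sequential comparison of two cubes

Two cubes $B_0,B_1$ with half-side $r$ are *rivals* if the distance between their centers lies in $[Ar,4Ar]$. Set
$$\lambda(r)=r\min(1,r/\eta)^{2K-2}.$$
An *action* is a quadruple $(F_0,F_1,\ell_0,\ell_1)$ in which $F_e$ is a valid score on $B_e$ and $\ell_e\in\mathbb W$ is a function on $B_e$. We require all four norms to be at most the constant $C_*$ of Lemma 2, and
$$\min_{B_0}\ell_0+\min_{B_1}\ell_1\ge\lambda(r). \tag{2.3}$$
The actions form a convex set. Fix a dense sequence in it.

The *payoff* of an action is $U(x,t)=(F_0-\ell_0,F_1-\ell_1)$. Listing the coefficients of $\vartheta_0,\dots,\vartheta_{K+q}$ makes it an element of the Hilbert space $\mathbb U=\mathbb W^{2(K+q+1)}$.

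Next let $\alpha=(\kappa-1/2)/2$. For $w\in[0,1]$ let $\varphi(w)=(2^{-\alpha l}1_I(w))_{l,I}$, where $l\ge0$ and $I$ runs over the dyadic partition of $[0,1]$ into $2^l$ intervals. Put $\Phi(z)=\varphi(z_1)\otimes\cdots\otimes\varphi(z_p)\in\ell_2$.

The observations are processed in order. At step $i$, compute
$$D_i=\sum_{l<i}\langle\Phi(z_l),\Phi(z_i)\rangle\,\widehat U_l .$$
Choose the first action $(F_{i0},F_{i1},\ell_{i0},\ell_{i1})$ in the dense sequence whose payoff $U_i$ satisfies
$$\max_{\mu\in\mathcal M}\int\langle D_i,U_i(x,t)\rangle\,d\mu<1. \tag{2.4}$$
Such an action exists by Lemma 3. Then set $\widehat U_i=\widehat U_i(\bar x_i,y_i)$.

At the end, put $V_e=\sum_{i=1}^n\min_{B_e}\ell_{ie}$. The cube with the larger $V_e$ *loses*, with ties broken by a fixed rule.

### 2.3. Algorithm

**Algorithm 1.**

1. Put $r_j=M2^{-j}$, and let $J$ be the largest $j$ with $r_j\ge\delta_n(\eta)$.
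2. For $j=0,\dots,J$, partition $[-M,M]^q$ into nested dyadic cubes with half-side $r_j$. Compare the closures of each pair of rivals as in Section 2.2.
3. Let $r^*(b)$ be the largest $r_j$ at which the cube containing $b$ loses a comparison. Put $r^*(b)=r_J$ if there is none.
4. Let $\widehat\beta$ be the center of the first cube of level $J$ that minimizes $r^*$.

## 3. Theoretical properties

The quadruples $(x_i,z_i,L_i,\epsilon_i)$ are independent but need not be identically distributed. Both fixed partitions and random membership are thus covered. Let $\mathcal H$ be the class of functions $\sum_jg_j(z_j)$ with $|g_j|\le M$ and $|g_j(w)-g_j(w')|\le M|w-w'|^\kappa$. The following conditions apply to every $i$.

(C1) $f_1,\dots,f_K\in\mathcal H$, $\beta\in[-M,M]^q$ and $\|x_i\|\le1$.

(C2) $E(\epsilon_i^l\mid x_i,z_i,L_i)=\nu_l$ is a known constant for $l\le2K-1$, and $E\epsilon_i^{4K-2}\le M$.

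(C3) $\mathrm{Var}(x_i\mid z_i,L_i)\succeq c_0I$.

(C4) Inequality (1.2) holds for one function $\Gamma$ whose coordinates belong to $\mathcal H$.

(C5) Almost surely, $P(\min_{l\le K^2}|v^Tx_i-w_l|>c_0\mid z_i)\ge c_0$ for all unit vectors $v$ and all $w_l\in R$.

Condition (C1) asks for less smoothness than the order above $3/2$ used by Liu and Lin. Condition (C2) allows heavier tails than theirs, but it requires the moments to be known. Condition (C3) says that $x$ varies within subgroups.

Condition (C5) holds for small $c_0$ if $x_i$ has a uniformly bounded conditional density. It is needed only for large $\eta$, so binary covariates are allowed when $\eta\le\eta_0$. Nothing is assumed about the law of $z_i$, the subgroup sizes or the distances between the $f_k$.

**Theorem 1.** *Assume (C1) and (C2). If $\eta\le\eta_0$, assume also (C3) and (C4). If $\eta>\eta_0$, assume (C5) instead. Then*
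$$E\|\widehat\beta-\beta\|\le C\,\delta_n(\eta),$$
*where $C$ depends only on $(K,p,q,\kappa,M,c_0)$.*

The next theorem gives the matching lower bound for each design.

**Theorem 2.** *Let the errors be $N(0,1)$ and independent of the covariates and labels. Let the $(x_i,z_i)$ have any common law such that $\|x\|\le1$, $\mathrm{Var}(x\mid z)\succeq2c_0I$, and the coordinates of $E(x\mid z)$ lie in $\mathcal H$. For every $n$ and $\eta\in[0,1]$ there are two models $P_0,P_1$ with this design, satisfying (C1), (C3) and (C4), such that every estimator $\widetilde\beta$ has*
$$\max_{e=0,1}E_e\|\widetilde\beta-\beta_e\|\ge c_K\,\delta_n(\eta).$$
*Here $c_K>0$ depends only on $K$. In both models all membership probabilities are at least $c_K$, and the $f_k$ are the same constants, spaced at least $K^{-1}n^{-1/(4K-2)}$ apart.*

These subgroups have comparable sizes. Their spacing is at least of order $n^{-1/6}$, well above the threshold $\phi_n\asymp n^{-1/3}\sqrt{\log n}$ in Theorem 3 of Liu and Lin. Least squares with the true labels has risk of order $n^{-1/2}$ in both models once it is truncated to $[-M,M]^q$. The slower rate thus comes from not observing the labels.

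**Corollary 1.** *Let $M$ be sufficiently large and $c_0$ sufficiently small, depending on $K$ and $q$. Let $\mathcal C_n(\eta)$ be the class of models that satisfy (C1)–(C5) and have independent $N(0,1)$ errors. Then, uniformly in $n$ and $\eta\in[0,1]$,*
$$\inf_{\widetilde\beta}\sup_{\mathcal C_n(\eta)}E\|\widetilde\beta-\beta\|\asymp\delta_n(\eta).$$
*In particular, the minimax risk is $O(n^{-1/2})$ along a sequence $\eta_n$ if and only if $\eta_n=O(n^{-1/2})$.*

The last result explains why (C2) requires known moments.

**Theorem 3.** *Let $K=2$, $q=1$, $c_0\le3/4$ and $n^{-1/2}\le\eta\le1/2$. Let $x$ be uniform on $\{-1,1\}$ and independent of $z$. There are two models satisfying (C1), (C3) and (C4), with different error laws, such that every estimator has*
$$\max_{e=0,1}E_e|\widetilde\beta-\beta_e|\ge c\,\eta^{4/5}n^{-1/10}$$
*for an absolute constant $c>0$. In each model the error is independent of $(x,z,L)$. It is the sum of a standard normal variable and an independent centered variable bounded by one.*

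For $\eta\le\eta_0$, Theorem 1 gives the rate $\eta^{2/3}n^{-1/6}$ in this setting if the error law is known. Not knowing it costs at least the factor $(n\eta^2)^{1/15}$. We do not determine the exact rate for unknown errors.

## 4. Examples

**Example 1.** Take two equally likely subgroups with $f_1=1$ and $f_2=-1$. Let $x\in\{-1,1\}$ be a treatment with mean $\eta$ in the first subgroup and $-\eta$ in the second, and let $z$ be independent of $(x,L)$. Pooled least squares converges to $\beta+\eta$. For fixed small $\eta>0$ and standard normal errors, $\widehat\beta$ has risk $O(\eta^{2/3}n^{-1/6})$. The same bound holds when $f_1,f_2$ are any two members of $\mathcal H$.

**Example 2.** The number $K^2$ in (C5) cannot be lowered. Let $U$ and $U'$ be independent and uniform on $\{K,2K,\dots,K^2\}$ and $\{1,\dots,K\}$, respectively. Then $x=(U-U')/K^2$ is uniform on $K^2$ points, and
$$y=0\cdot x+U/K^2+\epsilon=1\cdot x+U'/K^2+\epsilon .$$
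For normal errors and suitable $M$ and $c_0$, both representations satisfy (C1)–(C4) with $\eta=1$. They also satisfy (C5) with $K^2-1$ in place of $K^2$. Yet their coefficients differ, so $\beta$ is not identifiable.

## Appendix. Proofs of main results

In A.1–A.4, $C$ and $c$ denote positive constants depending only on $(K,p,q,\kappa,M,c_0)$.

### A.1. Two lemmas

**Lemma 1.** *We have $\sup_z\|\Phi(z)\|\le C$. If the $f_k$ and the coordinates of $\Gamma$ lie in $\mathcal H$, then $\vartheta_m(z)=\langle\omega_m,\Phi(z)\rangle$ with $\|\omega_m\|\le C$, for $m=0,\dots,K+q$.*

**Proof.** First, $\|\varphi(w)\|^2=\sum_l2^{-2\alpha l}<\infty$.

Let $g$ be bounded and $\kappa$-Hölder on $[0,1]$. Let $g_l$ be the step function that agrees with $g$ at the left endpoints of the intervals of level $l$, and put $g_{-1}=0$. Then $g=\sum_l(g_l-g_{l-1})$ and $|g_l-g_{l-1}|\le C2^{-\kappa l}$. Hence $g=\langle\omega,\varphi\rangle$ with
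$$\|\omega\|^2\le C\sum_l2^{l(1+2\alpha-2\kappa)}=C\sum_l2^{-l(\kappa-1/2)}<\infty .$$

Each $\vartheta_m$ is a sum of boundedly many products of at most $K$ members of $\mathcal H$. Expanding gives boundedly many terms $\prod_jg_j(z_j)$ with bounded $\kappa$-Hölder factors. Each term is represented by a tensor product of the vectors just constructed. ∎

The main lemma says that every law in $\mathcal M$, whether or not it follows the model, is evidence against one of two rivals.

**Lemma 2.** *There is a constant $C_*$ with the following property. For any rivals $B_0,B_1$ with half-side $r$ and any $\mu\in\mathcal M$, there are $e\in\{0,1\}$ and a valid score $F$ on $B_e$ such that*
$$\ell(b)=\int F(b,\vartheta;x,t)\,d\mu$$
*does not depend on $\vartheta$, $\min_{B_e}\ell\ge\lambda(r)$, and $|F|,\|\ell\|_{\mathbb W}\le C_*$.*

Since $\|\ell\|_{\mathbb W}\le C|F|$ and scores can be rescaled, it suffices to obtain $|F|\le C$ and $\ell\ge c\lambda(r)$.

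### A.2. Proof of Lemma 2 for $\eta\le\eta_0$

In this subsection the constants in $O(\cdot)$ depend only on $(K,q,c_0)$. We first choose a small $\tau\in(0,1)$ and then a large $A$. The constants in $O(\cdot)$ depend on neither.

Let $b_0,b_1$ be the centers of the cubes. Put
$$\Delta=\|b_1-b_0\|,\quad v=\frac{b_1-b_0}{\Delta},\quad x^\circ=x-\int x\,d\mu,\quad \xi=v^Tx^\circ,\quad s_b=t-b^Tx^\circ,\quad s=s_{b_0}.$$
For each $b$, the variable $s_b$ differs from $t-x^Tb$ by a constant. Also $|\xi|\le2$, and $s_b=s-e\Delta\xi+O(r)$ for $b\in B_e$.

Set $\gamma=r/\eta$ and $\rho=\min(1,\gamma)$, so that $\lambda(r)=r\rho^{2K-2}$. From $\eta\le A^{-2}$ and $\Delta\le4Ar$ we get
$$\Delta/\gamma\le4/A,\qquad \Delta^2/\gamma\le16r. \tag{A.1}$$

Write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L_2(\mu)$. Let $\mathcal P_d$ be the polynomials of degree at most $d$. A polynomial written without an argument is evaluated at $s$.

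**The critical degree.** Put $\gamma_d=\tau^{d-K}\gamma\ge\gamma$ for $0\le d\le K$. Let $d$ be the least integer in $\{1,\dots,K-1\}$ for which some polynomial $\psi$ of exact degree $d$ satisfies $\|\psi\|_\mu\le\gamma_d\|\psi'\|_\mu$. Put $d=K$ if there is none. By minimality,
$$\|S'\|_\mu\le\|S\|_\mu/\gamma_{d-1},\qquad S\in\mathcal P_{d-1}. \tag{A.2}$$
Let $|S|$ be the largest absolute coefficient of $S$. Since $s$ is bounded, $|S|\le C\sum_m|S^{(m)}(s)|$ pointwise. Iterating (A.2) gives
$$|S|\le C\rho^{1-d}\|S\|_\mu,\qquad S\in\mathcal P_{d-1}. \tag{A.3}$$

For $P\in\mathcal P_d$ and $m\ge1$, (A.2) also gives $\|P^{(m)}\|_\mu\le\gamma^{1-m}\|P'\|_\mu$. Taylor's formula and (A.1) then show that, for $b\in B_e$,
$$\|P(s_b)-P+e\Delta\xi P'\|_\mu=O(r)\|P'\|_\mu,\qquad P\in\mathcal P_d. \tag{A.4}$$
In particular,
$$\|S(s_b)-S\|_\mu=O(\Delta/\gamma_{d-1})\|S\|_\mu=O(1/A)\|S\|_\mu,\qquad S\in\mathcal P_{d-1}. \tag{A.5}$$

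There are three cases. Each uses one of the requirements in (2.1).

**Case 1: some $R,S\in\mathcal P_{d-1}$ satisfy $\|R+\xi S\|_\mu^2<(c_1/2)\|S\|_\mu^2$.**

Normalize so that $\|S\|_\mu=1$. Then $\|R\|_\mu\le3$. On $B_0$ take
$$F=\rho^{2K-2}\big[c_1S(s_b)^2-\{R(s_b)+\xi S(s_b)\}^2\big].$$
Conditioning on $s_b$ and using the third requirement in (2.1) shows that $F$ is valid. By (A.3), $|F|\le C$. By (A.5),
$$\ell\ge\rho^{2K-2}\{c_1/2-O(1/A)\}.$$
Since $r\le M$, this is at least $c\lambda(r)$ for large $A$.

If Case 1 does not occur, the triangle inequality gives a constant $c_2>0$, depending only on $c_0$, such that
$$\|R+\xi S\|_\mu\ge c_2(\|R\|_\mu+\|S\|_\mu),\qquad R,S\in\mathcal P_{d-1}. \tag{A.6}$$

**Case 2: (A.6) holds and $d<K$.**

Take $\psi$ from the definition of $d$, subtract its mean, and normalize so that $\|\psi'\|_\mu=1$. The normalization is possible by (A.3), and we still have $\|\psi\|_\mu\le\gamma_d$. Having mean zero, $\psi$ has a root in a bounded interval. Hence $|\psi|\le C|\psi'|\le C\rho^{1-d}$.

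Put $G_b=\psi(s_b)\psi'(s_b)$. We have
$$G_b-\psi\psi'=\{\psi(s_b)-\psi\}\psi'+\psi\{\psi'(s_b)-\psi'\}+\{\psi(s_b)-\psi\}\{\psi'(s_b)-\psi'\}.$$
For $b\in B_e$, estimate the three terms in $L_1(\mu)$ by (A.4), (A.5) and the Cauchy–Schwarz inequality. The first is $-e\Delta\xi\psi'^2+O(r)$. The second is $O(\gamma_d\Delta/\gamma_{d-1})=O(\tau\Delta)$. The third is $O(\Delta^2/\gamma)=O(r)$. Therefore
$$\int\xi G_b\,d\mu=\int\xi\psi\psi'\,d\mu-e\Delta\|\xi\psi'\|_\mu^2+O(r+\tau\Delta).$$
By (A.6), the main terms for $e=0$ and $e=1$ differ by at least $c_2^2\Delta$. So for some $e$ and some sign $\sigma$,
$$\sigma\int\xi G_b\,d\mu\ge c_2^2\Delta/2-O(r+\tau\Delta),\qquad b\in B_e. \tag{A.7}$$

For large $A$ we have $\|\psi(s_b)\|_\mu\le2\gamma_d$ and $\|\psi'(s_b)\|_\mu\le2$. Define
$$G_b^\circ=G_b-\int G_b\,d\mu,\qquad \overline G_b=\psi(s_b)^2/\gamma_d+\gamma_d\psi'(s_b)^2+4\gamma_d .$$
Then $|G_b^\circ|\le\overline G_b$ everywhere, and $\int\overline G_b\,d\mu\le12\gamma_d$. On $B_e$ take
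$$F=\rho^{2K-2}\big\{\sigma v^T(x-g)\,G_b^\circ-2\eta\overline G_b\big\}.$$
This score is valid by the second requirement in (2.1). Its mean under $\mu$ does not depend on $g$, because $G_b^\circ$ has mean zero.

Since $\eta\gamma_d\le\tau^{-K}r$, (A.7) gives
$$\ell\ge\rho^{2K-2}\big\{c_2^2\Delta/2-O(r+\tau\Delta)-24\tau^{-K}r\big\}.$$
As $\Delta\ge Ar$, this is at least $\lambda(r)$ once $\tau$ is small and then $A$ is large. Finally, $\eta/\gamma_d\le1/\rho$ and $d\le K-1$, so $|F|\le C\rho^{2K-2}\rho^{1-2d}\le C$.

**Case 3: (A.6) holds and $d=K$.**

Let $\mathcal V=\{R+\xi S:R,S\in\mathcal P_{K-1}\}$, and let $\Pi$ be the orthogonal projection of $L_2(\mu)$ onto $\mathcal V$. For $e=0,1$, let $P_e$ minimize $\|\Pi P-e\Delta\xi P'\|_\mu$ over monic polynomials $P$ of degree $K$. Put $W_e=\Pi P_e-e\Delta\xi P_e'\in\mathcal V$. By minimality,
$$\langle W_e,S-e\Delta\xi S'\rangle_\mu=0,\qquad S\in\mathcal P_{K-1}. \tag{A.8}$$

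Since $P_0-P_1\in\mathcal P_{K-1}$, we have $W_0-W_1=(P_0-P_1)+\Delta\xi P_1'$. By (A.6), (A.2) and $\Delta\le\gamma$,
$$\|W_0\|_\mu+\|W_1\|_\mu\ge c_2\big(\|P_0-P_1\|_\mu+\Delta\|P_1'\|_\mu\big)\ge c_2\Delta\max_e\|P_e'\|_\mu .$$
Choose $e$ so that $N=\|W_e\|_\mu$ is the larger of the two norms. Iterating (A.2) gives $\|P_e'\|_\mu\ge\gamma^{K-1}K!$. Thus
$$N\ge\tfrac12c_2\Delta\|P_e'\|_\mu\ge\tfrac12c_2\Delta\rho^{K-1}. \tag{A.9}$$

For $b\in B_e$ we seek $S_b\in\mathcal P_{K-1}$ such that $Q_b=W_e/N-S_b(s)$ satisfies
$$\langle Q_b,S(s_b)\rangle_\mu=0,\qquad S\in\mathcal P_{K-1}. \tag{A.10}$$
In an orthonormal basis of $\mathcal P_{K-1}$, this is a linear system with matrix $I+E(b)$. The entries of $E(b)$ are $O(1/A)$ by (A.5). The entries of the right side are $O(1/A)$ by (A.8), (A.4) and (A.2). For large $A$ the system therefore has a unique solution, with $\|S_b\|_\mu=O(1/A)$.

All these entries are polynomials of bounded degree in $u$ and are bounded on $[-1,1]^q$, so their derivatives are bounded too. Hence the coordinates of $S_b$ have bounded $u$-derivatives up to order $q$. By (A.6) and (A.3), the score
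$$F=\rho^{K-1}P_a(t-x^Tb)\,Q_b$$
has $|F|\le C$. It is valid by the first requirement in (2.1).

For every $a$, $P_a(t-x^Tb)$ is monic of degree $K$ in $s_b$. Using (A.10), then (A.4) with $Q_b\in\mathcal V$, and then (A.9), we obtain
$$\langle Q_b,P_a(t-x^Tb)\rangle_\mu=\langle Q_b,P_e(s_b)\rangle_\mu=\langle Q_b,W_e\rangle_\mu+O(r)\|P_e'\|_\mu=N\{1+O(1/A)\}.$$
The first equality shows that $\ell$ does not depend on $a$. For large $A$, (A.9) gives $\ell\ge\rho^{K-1}N/2\ge c\lambda(r)$. ∎

### A.3. Proof of Lemma 2 for $\eta>\eta_0$

Here $\lambda(r)\le Cr^{2K-1}$. We use Gauss quadrature in the following form (Szegő, 1975, Section 3.4): every law on $[-T,T]$ has the same moments up to order $2K-1$ as some law on $[-T,T]$ with at most $K$ atoms.

Apply this to the conditional law of $t$ given each $x$ of positive mass. The mean of every score is unchanged, and so is (2.2). We may therefore assume that $t$ takes at most $K$ values given $x$.

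Let $(X_j,T_j)$, $j\ge0$, be independent with law $\mu$, and put $R_j(b)=(T_j-X_j^Tb)/r$. Fix a smooth even function $\chi:R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals one outside $(-1,1)$. Define
$$\Psi(w_0,\dots,w_K)=\prod_{j<l}\chi(w_j-w_l),\qquad \Lambda(b)=E\,\Psi(R_0(b),\dots,R_K(b)).$$

**Choice of the cube.** Let $b\in B_0$ and $b'\in B_1$. Then $\|b-b'\|\ge Ar/2\ge4r/c_0$. By (2.2), with probability at least $c_0^{K^2}$ the $K^2+1$ numbers $X_j^T(b-b')/r$, $0\le j\le K^2$, are pairwise more than $2$ apart.

On this event, some $K+1$ of the $R_j(b)$, or some $K+1$ of the $R_j(b')$, are pairwise at least $1$ apart. Otherwise, covering from left to right places each family in $K$ half-open intervals of length one. Two indices $j\ne l$ then share an interval in both families. This gives $|(X_j-X_l)^T(b-b')|/r<2$, a contradiction.

The union bound now yields
$$\Lambda(b)+\Lambda(b')\ge c_0^{K^2}\Big/\binom{K^2+1}{K+1}.$$
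Since $b$ and $b'$ were arbitrary, $\min_{B_e}\Lambda\ge c$ for some $e$.

**The score.** The function $\Omega=\Psi/\prod_{j\ge1}(w_0-w_j)$, extended by zero, is smooth and has bounded derivatives of every order. Put
$$h(b;x,t)=r^{K-1}E\,\Omega\big((t-x^Tb)/r,R_1(b),\dots,R_K(b)\big).$$
For $m\le K-1$, the function $\partial_t^mh$ and its $u$-derivatives up to order $q$ are bounded by $Cr^{K-1-m}\le C$.

Let $Q_b(x,\cdot)$ be the Lagrange interpolant of $h(b;x,\cdot)$ at the conditional atoms of $t$. Put $Q_b(x,\cdot)=0$ if $x$ has no mass. The atoms do not depend on $b$, and divided differences are bounded by derivatives. Newton's formula therefore shows that $F=P_a(t-x^Tb)Q_b$ has $|F|\le C$. This score is valid by the first requirement in (2.1).

For distinct $w_0,\dots,w_K$, the divided difference of a monic polynomial of degree $K$ gives
$$\sum_{j=0}^K\frac{P_a(rw_j)}{\prod_{l\ne j}(w_j-w_l)}=r^K.$$
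By exchangeability,
$$\int F\,d\mu=r^{K-1}E\big[P_a(rR_0)\,\Omega(R_0,\dots,R_K)\big]=\frac{r^{2K-1}\Lambda(b)}{K+1}.$$
This does not depend on $a$, and it is at least $c\lambda(r)$ on $B_e$. ∎

### A.4. Proof of Theorem 1

For $n<\eta_0^{-2}$ the theorem is trivial, since $\widehat\beta$ is bounded. For larger $n$, replacing $\eta$ by $\max(\eta,n^{-1/2})$ does not move it across $\eta_0$. When $\eta>\eta_0$ we set $\Gamma=0$.

**Lemma 3.** *The rule (2.4) is well defined and measurable. If $\beta\in B_e$, then $B_e$ loses with probability at most $C/\{n\lambda(r)^2\}$.*

**Proof.** *Existence.* Fix $D\in\mathbb U$. For each $\mu\in\mathcal M$, Lemma 2 supplies an action with $\int U\,d\mu=0$: use $(F,\ell)$ on one cube and zeros on the other.

By the minimax theorem of Sion (1958), the infimum and supremum may be interchanged for a separately continuous and separately affine function on a product of two convex sets, one of them compact. Hence
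$$\inf_{\text{actions}}\ \max_{\mu\in\mathcal M}\int\langle D,U\rangle\,d\mu\le0 .$$
The inner maximum is continuous in the action and in $D$. So some action in the dense sequence satisfies (2.4), and the first such action is a measurable function of $D$.

*The true conditional law.* Let $\mu_i$ be the law of $(\bar x_i,t_i)$ given $z_i$. We claim that it belongs to $\mathcal M$ and is compatible with $(\beta,\vartheta(z_i))$.

The residual $t_i-\bar x_i^T\beta=f_{L_i}(z_i)$ is a root of $P_{a(z_i)}$. If $\eta>\eta_0$, then (2.2) follows from (C5). If $\eta\le\eta_0$, note that rounding changes conditional means and directional standard deviations by at most $c_0/(2n)$. So (C3) and (C4) give the last two requirements in (2.1) conditionally on $L_i$. Both persist when we condition only on the residual, which is a function of $L_i$ given $z_i$. This proves the claim.

Write $E_i$ for expectation given $z_i$ and the first $i-1$ observations. Under $E_i$, both $D_i$ and the action at step $i$ are fixed. Since $|y_i-\epsilon_i-t_i|\le C/n$, Condition (C2) gives
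$$\Big\|E_i\widehat U_i-\int U_i\,d\mu_i\Big\|\le C/n,\qquad E\|\widehat U_i\|^2\le C. \tag{A.11}$$

*The accumulated payoff.* Put $Z_i=\sum_{l\le i}\Phi(z_l)\otimes\widehat U_l$. Then
$$\|Z_i\|^2=\|Z_{i-1}\|^2+2\langle D_i,\widehat U_i\rangle+\|\Phi(z_i)\|^2\|\widehat U_i\|^2 .$$
By (2.4) and (A.11), $E_i\langle D_i,\widehat U_i\rangle\le1+C\|D_i\|/n$. The triangle inequality gives $E\|D_i\|\le Cn$. Summing over $i$, we find $E\|Z_n\|^2\le Cn$.

*The test.* Suppose $\beta\in B_e$, and put $\zeta_i=\widehat F_{ie}(\beta,\vartheta(z_i);\bar x_i,y_i)$. By Lemma 1,
$$\sum_i\{\zeta_i-\ell_{ie}(\beta)\}=\sum_m\sum_i\langle\omega_m,\Phi(z_i)\rangle\,\widehat U_{i,e,m}(\beta),$$
where $\widehat U_{i,e,m}\in\mathbb W$ is the coefficient of $\vartheta_m$ for the cube $B_e$. Point evaluation is bounded on $\mathbb W$, so the right side is a linear functional of $Z_n$ with norm at most $C$. Consequently,
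$$V_e\le\sum_i\ell_{ie}(\beta)\le\sum_i\zeta_i+C\|Z_n\| .$$

Validity and (A.11) give $E_i\zeta_i\le C/n$ and $E\zeta_i^2\le C$. Thus $\sum_i\zeta_i$ is at most $C$ plus a martingale with variance at most $Cn$. It follows that $E\{\max(V_e,0)^2\}\le Cn$.

By (2.3), $V_0+V_1\ge n\lambda(r)$. If $B_e$ loses, then $V_e\ge n\lambda(r)/2$, and Markov's inequality completes the proof. ∎

We now prove the theorem. Write $\delta=\delta_n(\eta)$. Suppose that $\|\widehat\beta-\beta\|\ge\frac32Ar_J$. Since $\|\widehat\beta-\beta\|\le2\sqrt qM\le3Ar_0$, there is $j\le J$ with
$$\tfrac32Ar_j\le\|\widehat\beta-\beta\|\le3Ar_j .$$
As $A\ge4\sqrt q$, the cubes of level $j$ containing these two points are rivals. One of them loses, and $r^*(\widehat\beta)\le r^*(\beta)$, so $r^*(\beta)\ge r_j$. Since also $r^*(\beta)\ge r_J$, in all cases
$$\|\widehat\beta-\beta\|\le3Ar^*(\beta).$$

Each cube has at most $C$ rivals. Moreover $\lambda(\delta)=n^{-1/2}$, and $\lambda(r)/r$ is nondecreasing. Lemma 3 gives
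$$Er^*(\beta)\le r_J+C\sum_{j\le J}\frac{r_j}{n\lambda(r_j)^2}\le2\delta+C\sum_{j\le J}\frac{\delta^2}{r_j}\le C\delta .\qquad∎$$

### A.5. Proofs of Theorem 2 and Corollary 1

We use Le Cam's two-point argument. Suppose the Kullback–Leibler divergence per observation between two models is at most $1/(2n)$. Pinsker's inequality bounds the total variation distance between the two samples by $1/2$, so
$$\max_eE_e\|\widetilde\beta-\beta_e\|\ge\|\beta_0-\beta_1\|/4. \tag{A.12}$$
It suffices to bound the $\chi^2$ divergence instead.

Let $\phi$ be the standard normal density. Put $\overline\phi_m(y)=\sup_{|w|\le2}|\phi^{(m)}(y-w)|$ and $\underline\phi(y)=\inf_{|w|\le2}\phi(y-w)$. Then $\int\overline\phi_m^2/\underline\phi<\infty$ for every $m$.

If $\eta<n^{-1/2}$, take $f_k=k/K$ and uniform labels independent of the covariates. Compare $\beta_0=0$ with $\beta_1=(n^{-1/2},0,\dots,0)^T$. The Kullback–Leibler divergence is at most $1/(2n)$ even if the labels are revealed, so (A.12) applies.

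Now let $\eta\ge n^{-1/2}$. For $|h|\le1/2$ define
$$w_k(h)=\prod_{l\ne k}\frac1{(k-l)(k-l+h)}>0,\qquad k=1,\dots,K.$$
For $h\neq0$, form the divided difference of a smooth function $G$ at the $2K$ nodes $k$ and $k+h$. Its mean value form gives
$$\sum_kw_k(h)G(k+h)-\sum_kw_k(-h)G(k)=\frac{h\,G^{(2K-1)}(\zeta)}{(2K-1)!} \tag{A.13}$$
for some $\zeta\in[0,K+1]$. The identity is trivial for $h=0$. Taking $G=1$ shows that $Z(h)=\sum_kw_k(h)$ is even. Put $\pi_k(h)=w_k(h)/Z(h)$. These probabilities are smooth and bounded away from zero on $[-1/2,1/2]$.

Let $c>0$ be small, depending only on $K$, and let $x^{(1)}$ be the first coordinate of $x$. Set
$$\gamma=K^{-1}(\eta\sqrt n)^{-1/(2K-1)},\qquad f_k=\gamma k,\qquad h=c\eta x^{(1)}.$$
The two models are as follows.

- Under $P_0$, $\beta_0=0$ and $P(L=k\mid x,z)=\pi_k(-h)$.
- Under $P_1$, $\beta_1=(c\eta\gamma,0,\dots,0)^T$ and $P(L=k\mid x,z)=\pi_k(h)$.

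For small $c$, the law of $x$ given $(z,L)$ has a density between $1-\eta/2$ and $1+\eta/2$ with respect to the law of $x$ given $z$. Hence (C3) holds, and (C4) holds with $\Gamma=E(x\mid z)$.

The subgroup means of $y$ are $\gamma k$ under $P_0$ and $\gamma(k+h)$ under $P_1$. Apply (A.13) to $G(w)=\phi(y-\gamma w)$. The two conditional densities of $y$ differ by at most $C_Kc\eta\gamma^{2K-1}\overline\phi_{2K-1}(y)$, and both are at least $\underline\phi(y)$. Their $\chi^2$ divergence is therefore at most
$$C_Kc^2\eta^2\gamma^{4K-2}\le C_Kc^2/n.$$
For small $c$, (A.12) gives the lower bound $c\eta\gamma/4=c\,\delta_n(\eta)/(4K)$. Finally $\gamma\ge K^{-1}n^{-1/(4K-2)}$, which proves Theorem 2.

For Corollary 1, take $x$ uniform on the unit ball and independent of $z$. For small $c_0$ this design satisfies (C5) and the hypotheses of Theorem 2. Standard normal errors satisfy (C2) for large $M$. Theorems 1 and 2 then give the two bounds. ∎

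### A.6. Proof of Theorem 3

By continuity there is $m\in(0,\eta/8]$ with $8m(1-m^2)=\eta(1-\eta^2)$. Let $U\in\{-1,1\}$ have mean $\eta$, let $U'\in\{-2,2\}$ have mean $2m$, and let $N$ be standard normal. Take them independent of each other and of $(x,z)$.

Put $V=U-\eta$ and $V'=U'-2m$. Their third moments are $-2\eta(1-\eta^2)$ and $-16m(1-m^2)$, which are equal. For $0<\gamma\le1/4$, consider
$$P_0:\quad y=-\gamma\eta\,x+\gamma xU+(\gamma V'+N),$$
$$P_1:\quad y=-2\gamma m\,x+\gamma xU'+(\gamma V+N).$$
In each line the middle term is a subgroup intercept with two possible values, and the last term is the error. Given the subgroup, $x$ has mean $\pm\eta$ under $P_0$ and $\pm m$ under $P_1$. So (C3) holds, and (C4) holds with $\Gamma=0$. The two coefficients differ by at least $3\gamma\eta/4$.

Given $x=1$, the two laws of $y$ coincide. Given $x=-1$, they are the laws of $N+\gamma W$ and $N-\gamma W$, where $W=V'-V$. We have $|W|\le4$ and $EW=EW^3=0$.

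The difference of these two densities is $E\psi(W)$, where $\psi(w)=\phi(y-\gamma w)-\phi(y+\gamma w)$ is odd. Subtracting its linear and cubic Taylor terms does not change this mean. The remainder $\psi_1$ is odd, and $|\psi_1'|\le C\gamma^5\overline\phi_5(y)$ on $[-4,4]$.

Couple $U$ and $U'/2$ with independent symmetric signs, so that they differ from these signs with probabilities $\eta/2$ and $m/2$. This gives a symmetric variable $W_0$ with $|W_0|\le3$ and $E|W-W_0|\le C\eta$. Since $E\psi_1(W_0)=0$,
$$|E\psi(W)|\le C\eta\gamma^5\,\overline\phi_5(y).$$
The $\chi^2$ divergence per observation is thus at most $C\eta^2\gamma^{10}$. Take $\gamma=c(\eta\sqrt n)^{-1/5}$ with $c$ small, and apply (A.12). ∎
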